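\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\DChat}{\widehat{\mathrm{DC}}_B}

\title{Mini-Batch Convergence of \textit{Perception Coherence}\\ via a Single Four-Index Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Nguyen et al.\ that the \textit{perception coherence} between a teacher and a student model can be estimated from a mini-batch of size $B$ with expected error $O(1/\sqrt B)$. For every batch, the squared error is at most an average over four indices, and each term with distinct indices has mean zero. Counting the other terms finishes the proof. The argument uses no auxiliary lemma, assumes only measurability, and gives the stronger conclusion that the mean squared error is at most $60/B$. We also give brief proofs of the other theorems of that paper, on rank preservation and stability.
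\end{abstract}

\section{Introduction}

\textbf{Perception coherence and its estimation.} In knowledge distillation, a small student model is trained to imitate a large teacher. \citet{nguyen} ask the student to reproduce the order in which the teacher ranks inputs by their dissimilarity to a reference input. They measure the agreement by a population quantity, the \textit{perception coherence level}. Their main theorem (Theorem 4.1 there) links this quantity to the ranks observed in a mini-batch: the expected estimation error is at most $C/\sqrt B$.

\textbf{The difficulty and an overview of our proof.} The estimator is an average of absolute values of averages. The same sample supplies the reference points, the compared points and the ranks, so the terms are dependent at both levels. The original proof splits the error into three random quantities and estimates each by a different method. We postpone all probability to the last step. Squaring the error first bounds it by one average over four batch indices, in which every kind of dependence appears in the same form, as a repeated index.

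The contributions of this paper are the following.
\begin{itemize}
\item We prove the convergence theorem at full strength with one deterministic inequality and one count (Section~\ref{sec:convergence}). The bound holds in mean square, and the constant is $\sqrt{60}<8$, against about $24.6$ in the original argument.
\item For completeness, we recover the other four theorems of \citet{nguyen} in a few lines (Sections~\ref{sec:rank} and~\ref{sec:stability}), without their no-ties assumption.
\end{itemize}

\section{Related Work}\label{sec:related}

\textbf{The original proof.} The only earlier proof that we know of is in Appendix A of \citet{nguyen}. It separates the error in the ranks from the error in the outer average. The first is bounded through the variance of a Bernoulli mean. The second is a V-statistic, which their Lemma A.1 splits by the Hoeffding decomposition into a linear part and a degenerate part. The linear part needs another variance computation, and the degenerate part needs a count of overlapping index pairs. We keep the opening triangle inequality and the idea of counting. Our observation is that the count can bound the whole error, so the other steps can be dropped.

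\textbf{Nested Monte Carlo.} Separating an inner from an outer error, and then squaring, is standard for nested averages; see the proof of Theorem 2 in \citet{rainforth}. That proof draws fresh inner samples for each outer sample and computes a variance at each level. It does not cover the present estimator, which reuses one batch throughout.

\textbf{Repeated indices.} The fact that tuples with a repeated index form a proportion $O(1/B)$ underlies the classical comparison of U- and V-statistics \citep{hoeffding}, and that of sampling with and without replacement \citep{freedman}. Recently, \citet{soares} and \citet{xiong} obtained finite-sample bounds for other measures of representation similarity. Their estimators are U-statistics, and have no absolute value around an inner average.

\textbf{Ball probabilities.} When the dissimilarity is a metric, the cumulative function defined below is the metric distribution function of \citet{wang}. Expanding squared differences of empirical ball probabilities into a multi-index average is familiar from the ball divergence of \citet{pan}. There the expansion is the statistic itself, whereas here it bounds the estimation error.

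\section{Setting}

\subsection{Perception coherence and related notions}

Let $\mathcal D$ be a probability distribution on a measurable space $\mathcal X$, and let $X,X'$ be independent with law $\mathcal D$. The teacher and the student induce measurable dissimilarities $d_1,d_2:\mathcal X\times\mathcal X\to\mathbb R$. Nothing more is assumed, except in Section~\ref{sec:stability}. In particular, ties and atoms are allowed. The two definitions below are those of \citet{nguyen}.

\begin{definition}[Coherence level and difference coefficient]
For $m\in\{1,2\}$, let $F_m(x,y):=\Prob\big(d_m(x,X)\le d_m(x,y)\big)$, and write $G:=F_1-F_2$. The coherence level at $x$ and the difference coefficient are
\[
\phi(x):=1-\E|G(x,X)|,\qquad \DC:=\E|G(X,X')|=1-\E\phi(X).
\]
\end{definition}

The functions $F_m$ are jointly measurable by Fubini's theorem.

\subsection{Estimation on a mini-batch}

Let $X_1,\dots,X_B$ be i.i.d.\ with law $\mathcal D$. We write $\avg$ for the arithmetic mean over the indicated indices. Each index runs over all of $\{1,\dots,B\}$, so repetitions are included.

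\begin{definition}[Mini-batch estimator]
With $\widehat F_m(x,y):=\avg_k\ind\{d_m(x,X_k)\le d_m(x,y)\}$, set
\[
\DChat:=\avg_{i,j}\big|\widehat F_1(X_i,X_j)-\widehat F_2(X_i,X_j)\big|.
\]
\end{definition}

Both $\DC$ and $\DChat$ are built from the function
\[
g(x,y,z):=\ind\{d_1(x,z)\le d_1(x,y)\}-\ind\{d_2(x,z)\le d_2(x,y)\}\in[-1,1].
\]
Indeed, the definitions say that
\begin{equation}\label{eq:g}
G(x,y)=\E\,g(x,y,X),\qquad \DChat=\avg_{i,j}\Big|\avg_k g(X_i,X_j,X_k)\Big|.
\end{equation}

\section{Theoretical results}

Section~\ref{sec:convergence} contains the main theorem and its complete proof. Sections~\ref{sec:rank} and~\ref{sec:stability} treat the companion results and are independent of it.

\subsection{Convergence of the mini-batch estimator}\label{sec:convergence}

\begin{theorem}[Convergence rate]\label{theo:main}
For every $B\ge1$,
\[
\E\big(\DChat-\DC\big)^2\le\frac{60}{B},
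\qquad\text{and hence}\qquad
\E\big|\DChat-\DC\big|\le\frac{\sqrt{60}}{\sqrt B}.
\]
\end{theorem}

The second inequality is Theorem 4.1 of \citet{nguyen}, with $C=\sqrt{60}$.

\begin{proof}
Put $a_{ijk}:=g(X_i,X_j,X_k)-G(X_i,X_j)$ and $b_{ij}:=|G(X_i,X_j)|-\DC$, so that $|a_{ijk}|\le2$ and $|b_{ij}|\le1$. By \eqref{eq:g} and the triangle inequality,
\[
\big|\DChat-\DC\big|\le\avg_{i,j}\Big|\avg_k a_{ijk}\Big|+\Big|\avg_{i,j}b_{ij}\Big|.
\]
Square, apply Cauchy--Schwarz, and expand:
\begin{equation}\label{eq:key}
\big(\DChat-\DC\big)^2
\le2\avg_{i,j}\Big(\avg_k a_{ijk}\Big)^2+2\Big(\avg_{i,j}b_{ij}\Big)^2
=2\avg_{i,j,k,l}\big(a_{ijk}a_{ijl}+b_{ij}b_{kl}\big).
\end{equation}
If $i,j,k,l$ are distinct, both products have mean zero: integrate the first over $X_l$ and the second over $(X_k,X_l)$. The other quadruples form a proportion at most $\binom42/B=6/B$, and each of their terms is at most $4+1=5$. So the right-hand side has expectation at most $2\cdot5\cdot6/B=60/B$.
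\end{proof}

\textbf{Discussion.} The proof takes one expectation and quotes no result on U- or V-statistics. The Bernoulli variance bound, the Hoeffding decomposition, and the separate estimates of its two parts have all been removed, and no other tool takes their place.

\begin{remark}[Dependence within the batch]
Two steps of the original proof need more care than they receive there. A variance bound proved for a fixed pair $(x,y)$ is applied at $(X_i,X_j)$, although these points belong to the sample defining $\widehat F_m$. Also, Lemma A.1 treats two sums over the same sample as independent, although they coincide for a symmetric kernel. Both steps can be repaired by adjusting constants. Neither arises above, since independence is used only for distinct indices.
\end{remark}

\subsection{Local and global perception coherence}\label{sec:rank}

Let $R$ be a reference point in $\mathcal X$, possibly random, and independent of $(X,X')$. For $m\in\{1,2\}$, set $\Delta_m:=F_m(R,X')-F_m(R,X)$.

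\begin{theorem}[Rank and order preservation]\label{theo:rank}
Suppose that $\E\phi(R)\ge\alpha$. For all $\varepsilon_2>\varepsilon_1>0$ and $\varepsilon>0$,
\[
\Prob\big(|\Delta_2|\ge\varepsilon_2\bigm||\Delta_1|\le\varepsilon_1\big)\le\frac{C_{\varepsilon_1}(1-\alpha)}{\varepsilon_2-\varepsilon_1},
\qquad
\Prob\big(\Delta_2\ge\varepsilon\bigm|\Delta_1\le0\big)\le\frac{4(1-\alpha)}{\varepsilon},
\]
where $C_{\varepsilon_1}:=2/\Prob(|\Delta_1|\le\varepsilon_1)\le2\lceil1/\varepsilon_1\rceil$.
\end{theorem}

See Appendix~\ref{app:rank} for the proof. A constant $R=x$ gives the local Theorems 4.2 and 4.3 of \citet{nguyen}, and $R\sim\mathcal D$ gives both parts of their global Theorem 4.4. As in their work, the tool is Markov's inequality. Applying it directly to $|\Delta_1-\Delta_2|$ removes their Lemmas B.1 and C.1, together with the no-ties condition (their Assumption 4.2) used in those lemmas.

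\subsection{Stability around a local region}\label{sec:stability}

For this subsection only, we adopt Assumption 4.3 of \citet{nguyen}. As in their proof, the last condition is understood uniformly in $x,y$.

\begin{assumption}\label{ass:stability}
For $m\in\{1,2\}$:
\begin{itemize}
\item $d_m$ is symmetric and obeys the triangle inequality;
\item $\rho_m(t):=\sup_{x\in\mathcal X,\,r\in\mathbb R}\Prob\big(d_m(x,X)\in[r,r+t]\big)=O(t)$ as $t\to0$;
\item $d_m(x,y)=O(F_m(x,y))$ as $F_m(x,y)\to0$.
\end{itemize}
\end{assumption}

\begin{theorem}[Stability]\label{theo:stability}
Let Assumption~\ref{ass:stability} hold, and let $\phi\ge\alpha$ on a set $\mathcal A$ of positive probability. Let $\mathcal A_\delta$ be the set of $x$ such that $\max_mF_m(u,x)\le\delta$ for some $u\in\mathcal A$. Then $\phi\ge\alpha-c_\delta$ on $\mathcal A_\delta$, where $0\le c_\delta=O(\delta)$ as $\delta\to0$. In particular, for every $\varepsilon>0$,
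\[
\Prob\big(\phi(X)\le\alpha-\varepsilon\bigm|X\in\mathcal A_\delta\big)\le c_\delta/\varepsilon.
\]
\end{theorem}

This is their Theorem 4.5, with $C_{\mathcal A}=1$. The proof in Appendix~\ref{app:stability} is a condensed form of their argument.

\section{Scope and Practical Considerations}

\textbf{Scope.} As in the original theorem, the two models are fixed before the batch is drawn. The proof of Theorem~\ref{theo:main} uses only that $|g|\le1$ and that any four batch points are independent with law $\mathcal D$. It therefore also covers the sigmoid soft ranks of \citet{nguyen}, at any temperature, provided that $F_1$ and $F_2$ are softened in the same way.

\textbf{Sampling without replacement.} Training batches usually come from shuffling a finite dataset. Inequality \eqref{eq:key} holds for every batch, so only the last step of the proof has to change (Appendix~\ref{app:finite}).

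\begin{prop}\label{prop:finite}
Let $\mathcal D$ be uniform on $N$ points, and let the batch be a uniform sample of size $B\le N$ without replacement. Then $\E(\DChat-\DC)^2\le120/B$.
\end{prop}

\textbf{Sharpness of the rate.} Take $\mathcal X=\{0,1\}$, $\Prob(X=1)=p=1/4$, $d_1(x,y)=|x-y|$ and $d_2\equiv0$. Then $|G(x,y)|=\ind\{x=y\}\,\Prob(X\ne x)$, so $\DC=p(1-p)$. Likewise $\DChat=\widehat p(1-\widehat p)$, where $\widehat p=\avg_iX_i$. By the central limit theorem,
\[
\sqrt B\,\big(\DChat-\DC\big)=\sqrt B\,(\widehat p-p)(1-p-\widehat p)
\]
converges in law to a nondegenerate Gaussian. Hence $\liminf_B\sqrt B\,\E|\DChat-\DC|>0$, and the rate cannot be improved in general.

\section{Discussion and Conclusion}

The convergence theorem for perception coherence follows from inequality \eqref{eq:key} and the fact that four random indices rarely collide. The ingredients are classical. The simplification comes from applying them to the whole error before taking any expectation, so that the inner and outer averages need no separate probabilistic treatment. We have not tried to optimize the constant.

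\appendix

\section{Proof of Theorem~\ref{theo:rank}}\label{app:rank}

\begin{proof}
Since $\Delta_1-\Delta_2=G(R,X')-G(R,X)$, we have $\E|\Delta_1-\Delta_2|\le2(1-\alpha)$. Markov's inequality for $|\Delta_1-\Delta_2|$ gives
\[
\Prob\big(|\Delta_2|\ge\varepsilon_2,\ |\Delta_1|\le\varepsilon_1\big)\le\frac{2(1-\alpha)}{\varepsilon_2-\varepsilon_1},
\qquad
\Prob\big(\Delta_2\ge\varepsilon,\ \Delta_1\le0\big)\le\frac{2(1-\alpha)}{\varepsilon}.
\]
It remains to divide by the probabilities of the conditioning events. Given $R$, the variables $F_1(R,X)$ and $F_1(R,X')$ are i.i.d.\ in $[0,1]$, so $\Prob(\Delta_1\le0)\ge1/2$. Next, partition $[0,1]$ into $n=\lceil1/\varepsilon_1\rceil$ intervals of length $1/n$, and let $q_1,\dots,q_n$ be their probabilities given $R$. The two variables fall in the same interval with conditional probability $\sum_rq_r^2\ge1/n$. Thus $\Prob(|\Delta_1|\le\varepsilon_1)\ge1/n$.
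\end{proof}

\section{Proof of Theorem~\ref{theo:stability}}\label{app:stability}

\begin{proof}
Let $x\in\mathcal A_\delta$, and choose $u\in\mathcal A$ with $\max_mF_m(u,x)\le\delta$. For small $\delta$, we have $d_m(u,x)\le K\delta$ with a constant $K$, and so $|d_m(x,z)-d_m(u,z)|\le K\delta$ for all $z$. The comparisons $d_m(x,z)\le d_m(x,y)$ and $d_m(u,z)\le d_m(u,y)$ can therefore disagree only if $|d_m(u,z)-d_m(u,y)|\le2K\delta$. Integrating over $z$ gives $|F_m(x,y)-F_m(u,y)|\le\rho_m(4K\delta)$ for all $y$. Hence
\[
\phi(x)\ge\phi(u)-c_\delta\ge\alpha-c_\delta,\qquad c_\delta:=\rho_1(4K\delta)+\rho_2(4K\delta)=O(\delta).
\]
For larger $\delta$, take $c_\delta=1$. The conditional probability in the statement is $0$ if $\varepsilon>c_\delta$, and is at most $1\le c_\delta/\varepsilon$ otherwise.
\end{proof}

\section{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

\begin{proof}
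The error is at most $1$, so we may assume $B\ge4$. Write the last summand in \eqref{eq:key} as $W(X_i,X_j,X_k,X_l)$. The function $W$ satisfies $|W|\le5$ and has mean zero under $\mathcal D^{\otimes4}$. Let $\mu$ be its mean over quadruples of distinct data points. Let $p_n$ be the proportion of quadruples in $\{1,\dots,n\}^4$ with a repeated entry, so that $p_N\le p_B\le6/B$.

Since $W$ has mean zero, $(1-p_N)|\mu|\le5p_N$. For distinct indices, $(X_i,X_j,X_k,X_l)$ is uniform on quadruples of distinct data points. Taking expectations in \eqref{eq:key} therefore gives
\[
\E\big(\DChat-\DC\big)^2\le2\big((1-p_B)|\mu|+5p_B\big)\le2\,(5p_N+5p_B)\le\frac{120}{B}.\qedhere
\]
\end{proof}

\end{document}
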